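\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[square,numbers]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\realp}{Re}
\DeclareMathOperator{\diag}{diag}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cors}[thm]{Corollary}
\newtheorem*{rem*}{Remark}

\begin{document}

\title[The dimension exponent of HMC]{The dimension exponent of Hamiltonian Monte Carlo with variable step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
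Hamiltonian Monte Carlo with the leapfrog integrator is generally held to need order $d^{1/4}$ gradient evaluations in dimension $d$, even when the target is Gaussian. We determine the cost when the step size may change from one leapfrog step to the next. For Gaussian targets with condition number $\kappa>1$, the best choice of positive step sizes mixes in
\[
d^{\,\frac14\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+o(1)}
\]
gradient evaluations. Hence $d^{1/4}$ can be beaten by a power of $d$ for every $\kappa$, but a dimension-free rate is impossible. For positive step sizes that do not depend on the state, this settles the dimension part of an open problem of Lee, Shen and Tian \citep{lst}.

The squared step size acts as a window function on the trajectory, and the energy error is the spectral leakage of that window. We construct a window with the best possible exponent, and we prove the matching lower bound for all schedules by a maximum principle.
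\end{abstract}

\maketitle

\section{Introduction\label{sec:intro}}

Hamiltonian Monte Carlo (HMC) owes much of its popularity to its mild dependence on dimension \citep{duane,neal}. We study how mild this dependence can be made by tuning step sizes alone. Suppose we wish to sample from $\mu(dx)\propto e^{-f(x)}dx$ on $\reals^{d}$. Write $H(x,p)=f(x)+\|p\|^{2}/2$ for the energy. A leapfrog step of size $h$ is the update
\begin{equation}
p\leftarrow p-\tfrac{h}{2}\nabla f(x),\qquad x\leftarrow x+hp,\qquad p\leftarrow p-\tfrac{h}{2}\nabla f(x).\label{eq:leapfrog}
\end{equation}
Each step needs one new gradient, so we measure cost by the number of steps. A \emph{schedule} is a list $h=(h_{1},\dots,h_{N})$ of step sizes, and its \emph{duration} is $T=\sum_{k}h_{k}$. Algorithm \ref{alg:hmc} describes one iteration of HMC with a given schedule. It is reversible with respect to $\mu$, and it is the usual algorithm when $h_{1}=\dots=h_{N}$.

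\begin{algorithm}
\caption{One iteration of HMC from $x$ with schedule $(h_{1},\dots,h_{N})$\label{alg:hmc}}
\begin{description}
\item [{1}] Draw $p\sim N(0,I_{d})$. Reverse the order of the schedule with probability $1/2$. (This has no effect if the schedule is palindromic.)
\item [{2}] Apply (\ref{eq:leapfrog}) with each step size in turn to obtain $(x',p')$.
\item [{3}] Compute the energy error $\err=H(x',p')-H(x,p)$. Move to $x'$ with probability $\min(1,e^{-\err})$, and otherwise stay at $x$.
\end{description}
\end{algorithm}

The standard benchmark is a Gaussian target with condition number $\kappa$. \citet{lst} proved lower bounds for HMC with a fixed step size, and in their section 7 they posed the following open problem: Can variable step sizes give a $\sqrt{\kappa}$ dependence, or a rate that does not depend on the dimension? \citet{ags} obtained the $\sqrt{\kappa}$ dependence by randomizing the number of steps, at a total cost of $\sqrt{\kappa}\,d^{1/4}$ up to logarithms. The factor $d^{1/4}$ agrees with scaling predictions that go back more than thirty years \citep{kp,neal,beskos}.

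In this paper we settle the question about dimension for positive step sizes that are chosen independently of the state. Put
\begin{equation}
\gamma=\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}.\label{eq:gamma}
\end{equation}
For fixed $\kappa>1$ and $d\to\infty$, the optimal cost is $d^{\gamma/4+o(1)}$. It is attained by alternating between two deterministic palindromic schedules that use no information about the target beyond $d$ and bounds on its spectrum (Proposition \ref{prop:upper}). It cannot be improved by any sequence of schedules, even one that is random and designed with full knowledge of the target (Proposition \ref{prop:lower}). For example, the cost is $d^{1/12+o(1)}$ when $\kappa=4$ and $d^{1/8+o(1)}$ when $\kappa=9$.

The gain does not come from raising the order of the integrator, since a composition of leapfrog steps of positive size never has order above two \citep{suzuki}. The individual steps in our schedules make energy errors that are far too large to be accepted. These errors oscillate along the trajectory, and the step sizes are arranged so that the errors cancel at every frequency that the target can have.

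Section \ref{sec:overview} recasts the energy error as spectral leakage and explains where (\ref{eq:gamma}) comes from. Section \ref{sec:design} constructs the schedules and bounds the mixing time, and section \ref{sec:lower} gives the lower bound. Examples are in section \ref{sec:examples} and open questions in section \ref{sec:discuss}. All proofs are in Appendix \ref{appendix:proofs}.

\textbf{Contributions to literature.} Our results bear on two lines of work. The first is the complexity of HMC. The $d^{1/4}$ law was derived for Gaussians by \citet{kp}, and was proved as a scaling limit for product targets by \citet{beskos}. Mixing bounds with this exponent are given in \citep{ags} for Gaussians and in \citep{cgj} under a smoothness condition on the Hessian. Varying the duration between iterations improves the dependence on $\kappa$ \citep{ww,ags}. All of these analyses, and the lower bounds of \citep{lst}, either keep the step size constant within a trajectory or integrate exactly. To our knowledge, ours is the first exponent below $1/4$ for the leapfrog integrator with positive steps on this class of targets, and the first lower bound that covers every such schedule.

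The second line changes the integrator. Multi-stage splittings can be tuned on Gaussian targets to improve the constant in the $d^{1/4}$ law \citep{bcs,calvo}, and we use the same mode-by-mode reduction as those papers. If negative steps are allowed, then compositions of order $k$ exist and give the exponent $1/(2k)$ \citep{cg,yoshida}. Positivity is therefore essential to our lower bound. Outside HMC, a target that is known to be Gaussian can be sampled with about $\sqrt{\kappa}\log d$ gradients by polynomial methods \citep{chewi}. Like \citep{lst,ags}, we study the leapfrog sampler itself, which remains valid for any target.

Several of our tools have precedents elsewhere. Tapering to reduce leakage is classical in spectral analysis \citep{harris}. \citet{saha} vary the step size of a symplectic integrator slowly to reduce errors in celestial mechanics. A product of leapfrog matrices is the transfer matrix of a lossless ladder network. In that language, our piecewise constant window resembles a multisection quarter-wave transformer \citep{collin}, and our lower bound is in the spirit of the matching limits of \citet{fano}. The potential theory of functions with positive coefficients is developed by \citet{be}. The product expansion that we use is the usual one for the nonlinear Fourier transform \citep{tt}.

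\section{Overview of the approach\label{sec:overview}}

Two conditions are in force throughout.
\begin{description}
\item [{A1}] $f(x)=\frac12(x-x_{*})^{\top}\Lambda(x-x_{*})$, where $\Lambda$ is symmetric with eigenvalues in $[1,\kappa]$ and $\kappa>1$ is fixed.
\item [{A2}] All step sizes are positive. The sequence of schedules used in successive iterations, which we call the \emph{plan}, may be random and may depend on the target. It is independent of the starting point and of the draws made in Algorithm \ref{alg:hmc}.
\end{description}
The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and on parameters declared to be fixed. We also set
\[
W=1+\sqrt{\kappa},\qquad\tau=\pi/W.
\]

In an eigenbasis of $\Lambda$, the update (\ref{eq:leapfrog}) acts separately on each mode. Consider a mode with eigenvalue $\omega^{2}$, so that its frequency $\omega$ lies in the \emph{band} $[1,\sqrt{\kappa}]$. The coordinate $u=\omega(x-x_{*})$ is standard normal under $\mu$, and one step multiplies $(u,p)^{\top}$ by
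\[
\begin{pmatrix}1-h^{2}\omega^{2}/2 & h\omega\\ -h\omega+h^{3}\omega^{3}/4 & 1-h^{2}\omega^{2}/2\end{pmatrix}.
\]
Let $A(\omega)$ be the product of these matrices over the schedule. The reversed schedule has matrix $FA(\omega)^{-1}F$ with $F=\diag(1,-1)$, and so has the same singular values.

In the coordinates $(z,\bar{z})$ with $z=p-iu$, one step is the matrix $L(ih\omega)$, where
\begin{equation}
L(q)=\begin{pmatrix}a(-q) & b(q)\\ -b(q) & a(q)\end{pmatrix},\qquad a(q)=1+q+\frac{q^{2}}{2}+\frac{q^{3}}{8},\qquad b(q)=\frac{q^{3}}{8}.\label{eq:L}
\end{equation}
Its determinant is $a(q)a(-q)+b(q)^{2}=1$. For $s\in\mathbb{C}$ we can write
\begin{equation}
M(s)=L(h_{N}s)\cdots L(h_{1}s)=\begin{pmatrix}\alpha(-s) & \beta(s)\\ \beta(-s) & \alpha(s)\end{pmatrix},\label{eq:M}
\end{equation}
where $\alpha$ and $\beta$ are real polynomials of degree at most $3N$. At $s=i\omega$ we have $|\alpha|^{2}-|\beta|^{2}=1$, and the singular values of $A(\omega)$ are $|\alpha|\pm|\beta|$. The mode contributes $2|\beta(i\omega)|^{2}$ to the mean energy error at stationarity. We call $|\beta(i\omega)|$ the \emph{leakage} at $\omega$. With $d$ modes, our aim is to keep it below about $\delta=d^{-1/2}$ across the band.

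The exact flow is $D(q)=\diag(e^{-q},e^{q})$. Define $V(q)$ by
\[
L(q)=D(q/2)\{I+V(q)\}D(q/2).
\]
Then $V_{12}(q)=b(q)$, and $\|V(q)\|\leq C|q|^{3}$ for $|q|\leq1$. If $t_{k}$ is the time at the midpoint of step $k$, then
\begin{equation}
D(-Ts)M(s)=\prod_{k}\left\{ I+D(-t_{k}s)V(h_{k}s)D(t_{k}s)\right\} ,\label{eq:dyson}
\end{equation}
with later factors on the left.

The rest of this section is informal. Let $g(t)$ be the square of the step size in use at time $t$. Keeping only the linear terms in (\ref{eq:dyson}) gives
\begin{equation}
|\beta(i\omega)|\approx\frac{\omega^{3}}{8}\left|\int_{0}^{T}g(t)e^{2i\omega t}dt\right|,\qquad N=\int_{0}^{T}\frac{dt}{\sqrt{g(t)}}.\label{eq:window}
\end{equation}
A constant step size makes $g$ a rectangle window. Its leakage has order $h^{2}$, which forces $N\approx\delta^{-1/2}=d^{1/4}$. The usual cure is a window that falls smoothly to zero at both ends, but that would make $N$ infinite. We need a window whose leakage on the band is much smaller than its lowest value. The window must also be positive, and it should not rise above order one.

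Take $g$ to be constant on blocks of length $\tau$. Up to an elementary factor, its transform is then a polynomial $G$ in $\zeta=e^{2i\omega\tau}$. The band becomes an arc centred at $\zeta=-1$ that covers a fraction $\gamma$ of the unit circle. If $|G|\leq\delta$ on this arc and $|G|\leq1$ elsewhere on the circle, then Jensen's inequality limits the height $G(0)$ of the first block to $\delta^{\gamma}$. This suggests $N\approx\delta^{-\gamma/2}=d^{\gamma/4}$.

Three things must be proved to justify this value. First, Jensen's bound has to be nearly attained by a positive window. Second, the terms dropped from (\ref{eq:window}) are much larger than $\delta$ for such a window, and they have to be cancelled. Third, the lower bound has to cover schedules that have no block structure, and steps so large that (\ref{eq:window}) fails.

\section{Schedule design\label{sec:design}}

The window rises along a ramp, stays flat, and descends along the mirror image of the ramp. The first lemma supplies the ramp.

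\begin{lem}\label{lem:ramp}
Fix $\gamma'\in(\gamma,1)$. For all sufficiently small $\delta>0$, there are a positive integer $m_{*}\leq C\log(1/\delta)$ and numbers $w_{0},w_{1},\dots$ with $w_{m}=1$ for $m\geq m_{*}$, such that:
\begin{enumerate}
\item[i)] $\delta^{\gamma'}\leq w_{m}\leq3/2$ for all $m\geq0$;
\item[ii)] $w_{m}\leq3w_{m'}$ and $w_{m+1}\leq C\log(1/\delta)\,w_{m}$ whenever $0\leq m\leq m'$;
\item[iii)] with $w_{-1}=0$, the polynomial $G(\zeta)=\sum_{m\geq0}(w_{m}-w_{m-1})\zeta^{m}$ satisfies $|G(e^{2i\omega\tau})|\leq\delta$ for all $\omega\in[1,\sqrt{\kappa}]$.
\end{enumerate}
\end{lem}

To turn the window into a schedule, we cut each block into short cells and fill each cell with pairs of steps $\bar{h}(1+v)$ and $\bar{h}(1-v)$. Changing $v$ adjusts the effective height of the window on that cell without changing its duration. The terms dropped from (\ref{eq:window}) turn out to be equivalent on the band to a small relative change of these heights. A fixed point argument then cancels them.

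\begin{lem}\label{lem:schedule}
Fix $\epsilon>0$. For all sufficiently small $\delta>0$, there are two schedules of positive steps, with durations $T_{0}$ and $T_{1}=T_{0}+\tau/2$, each of which has at most $\delta^{-\gamma/2-\epsilon}$ steps. Uniformly over $\omega\in[1,\sqrt{\kappa}]$, the schedule of duration $T_{j}$ satisfies
\[
|\beta(i\omega)|\leq\delta,\qquad\alpha(i\omega)=e^{i\omega T_{j}}+o(1)\quad\text{as }\delta\to0.
\]
\end{lem}

Following each schedule by its reverse makes it palindromic. Two durations are used so that no mode can resonate with both.

\begin{prop}\label{prop:upper}
Fix $\epsilon>0$. There is $c>0$ such that for all sufficiently large $d$, there are two palindromic schedules of positive steps, depending only on $(\kappa,\epsilon,d)$, with the following properties for every target that satisfies A1.
\begin{enumerate}
\item[i)] Suppose that the starting law $\nu$ has $\|d\nu/d\mu\|_{L^{2}(\mu)}\leq B$, and let $\eta\in(0,1/2]$ satisfy $\log(B/\eta)\leq d^{c}$. Then Algorithm \ref{alg:hmc}, alternating between the two schedules, comes within total variation distance $\eta$ of $\mu$ in at most
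\[
d^{\gamma/4+\epsilon}\log(1/\eta)
\]
leapfrog steps.
\item[ii)] From any point $x_{0}$, the same alternation with every proposal accepted reaches a law with $B\leq2$ in at most $d^{\gamma/4+\epsilon}\log(2+\|\Lambda^{1/2}(x_{0}-x_{*})\|)$ leapfrog steps.
\end{enumerate}
\end{prop}

\begin{rem*}
Part ii) supplies the warm start that part i) needs. An unadjusted phase serves the same purpose in \citep{ags}.
\end{rem*}

\section{Optimality among all schedules\label{sec:lower}}

For a general schedule we work with the ratio $\rho=\beta/\alpha$. The next lemma shows that, however large the steps are, $\rho$ keeps the features of (\ref{eq:window}) that matter. Part ii) is a nonlinear version of the fact that the Laplace transform of a positive function is largest on the real axis.

\begin{lem}\label{lem:rho}
For any schedule of $N$ positive steps and duration $T$:
\begin{enumerate}
\item[i)] $\alpha(s)\neq0$ and $|\rho(s)|<1$ when $\realp s\geq0$;
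\item[ii)] $\rho(\sigma)>0$ and $|\rho(s)|\leq3(|s|/\sigma)^{3}\rho(\sigma)$ when $0<\sigma\leq\realp s$;
\item[iii)] $\rho(\sigma)\geq\min(1,T)^{3}/(1024N^{2})$ when $\sigma\geq1$.
\end{enumerate}
\end{lem}

By i), small leakage on the band forces $\rho$ to be small on the real axis, and by iii) this forces $N$ to be large. The sharp exponent comes from ii). It bounds $\rho(\sigma\pm iW)$ in terms of $\rho(\sigma)$, and this lets us compare $\log|\rho|$ with a harmonic function of period $iW$. The two bands $\pm[1,\sqrt{\kappa}]$ differ by exactly $W$, and their periodic extension has density $\gamma$.

\begin{lem}\label{lem:length}
Fix $C_{0}>0$ and let $n$ be sufficiently large. Suppose that a schedule of $N$ positive steps and duration $T$ has $|\rho(i\omega)|\leq e^{-n}$ for all $\omega\in[1,\sqrt{\kappa}]\setminus E$, where $E\subset[1,\sqrt{\kappa}]$ is a finite union of intervals of total length at most $C_{0}/n$. Then
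\[
N\geq\min(1,T)^{3/2}\exp\left(\frac{\gamma n}{2}-Cn^{1/3}\right).
\]
\end{lem}

The hard target has its frequencies spread evenly over the band:
\begin{equation}
x_{*}=0,\qquad\Lambda=\diag(\omega_{1}^{2},\dots,\omega_{d}^{2}),\qquad\omega_{j}=1+\frac{j-1}{d-1}(\sqrt{\kappa}-1).\label{eq:hard}
\end{equation}
On this target, a schedule with few steps is either almost always rejected or too short to move the chain far.

\begin{prop}\label{prop:lower}
There is a constant $C$ such that the following holds for all sufficiently large $d$. Let $\mu$ be the target (\ref{eq:hard}), and start from $\mu$ conditioned on $\{x_{1}>0\}$. Under any plan that satisfies A2 and uses at most
\[
d^{\gamma/4}\exp\left\{ -C(\log d)^{1/3}\right\}
\]
leapfrog steps in total, the law of the final state is at total variation distance at least $2/5$ from $\mu$.
\end{prop}

Let $Q_{d}(\kappa)$ be the least $Q$ with the following property: For every target satisfying A1, some plan satisfying A2 uses at most $Q$ leapfrog steps and brings every starting law $\nu\leq2\mu$ within total variation distance $1/4$ of $\mu$. Propositions \ref{prop:upper} and \ref{prop:lower} determine its growth.

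\begin{cors}\label{cor:main}
For every $\kappa>1$,
\[
\lim_{d\to\infty}\frac{\log Q_{d}(\kappa)}{\log d}=\frac{1}{4}\cdot\frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1}.
\]
\end{cors}

\vspace{0.2cm}
\textbf{Consequences beyond Gaussians.} Gaussians belong to the usual classes of smooth and strongly log-concave targets, including those with bounds on higher derivatives. Under A2, Proposition \ref{prop:lower} therefore rules out a dimension-free or polylogarithmic rate on each of these classes. Since $\gamma\to1$ as $\kappa\to\infty$, it also rules out any bound $C(\kappa)d^{\theta}$ with a single exponent $\theta<1/4$ for all $\kappa$. In this sense $1/4$ is the best exponent for Gaussians that is uniform in $\kappa$, although it is not the best one for any given $\kappa$.

\section{Examples\label{sec:examples}}

Table \ref{tab:exponents} evaluates Corollary \ref{cor:main}. If HMC is run with a mass matrix, then $\kappa$ is the condition number after preconditioning. A better preconditioner thus lowers the exponent of $d$ as well as the constant.

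\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\kappa$ & $9/4$ & $4$ & $9$ & $25$ & $100$\\
\midrule
Constant step size \citep{ags} & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
Best positive schedule & $1/20$ & $1/12$ & $1/8$ & $1/6$ & $9/44$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{\label{tab:exponents}Exponent of $d$ in the number of gradient evaluations.}
\end{table}

The choice of ramp matters. A natural candidate is the binomial ramp, for which $G(\zeta)=\{(1+\zeta)/2\}^{m}$. Its lowest value is $2^{-m}$, and the maximum of $|G|$ on the band is $\cos^{m}(\pi/W)$. When $\kappa\geq4$, the second quantity is at least as large as the first. In the approximation (\ref{eq:window}), this ramp then gains nothing over the rectangle window.

\section{Discussion\label{sec:discuss}}

Treating the squared step size as a window reduces the cost of leapfrog HMC on Gaussians to $d^{\gamma/4+o(1)}$, and no choice of positive, state-independent step sizes does better. The result is asymptotic. We have not optimized the $o(1)$ term, and we make no claim about speedups in moderate dimension. The window is explicit, but the final correction to it comes from Brouwer's theorem. That correction does not depend on the target and uses no gradient evaluations.

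Two questions remain. The lower bound does not cover step sizes that depend on the current position and momentum, or chains that retain momentum between iterations. The upper bound is for Gaussians only. A non-Gaussian target generates harmonics outside the band, and we do not know whether positive schedules can beat $d^{1/4}$ in that case.

\appendix

\section{Proofs}\label{appendix:proofs}

\subsection*{Proof of Lemma \ref{lem:ramp}}

\begin{proof}
Put $\phi_{*}=2\pi/W=\pi(1-\gamma)$. As $\omega$ ranges over the band, $\theta=2\omega\tau$ ranges over $\Theta=[\phi_{*},2\pi-\phi_{*}]$. Fix $\phi\in(0,\phi_{*})$ and $\epsilon_{0}\in(0,1)$ with $(1-\phi/\pi)/(1-\epsilon_{0})<\gamma'$. On the unit disc define
\[
\Phi(\zeta)=\frac{2}{\pi}\sum_{k\geq1}\frac{\sin k\phi}{k}\zeta^{k},\qquad\text{so that}\qquad\Phi'(\zeta)=\frac{(2/\pi)\sin\phi}{1-2\zeta\cos\phi+\zeta^{2}}.
\]
The real part of $\Phi$ is the Poisson integral of the function that equals $1-\phi/\pi$ on the arc $|\theta|<\phi$ and $-\phi/\pi$ elsewhere. Hence $\realp\Phi\leq\Phi(1)=1-\phi/\pi$. Since $\Theta$ stays away from that arc, we can fix $r\in(0,1)$ such that
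\begin{equation}
\Phi(r)-\realp\Phi(re^{i\theta})\geq1-\epsilon_{0}\qquad(\theta\in\Theta).\label{eq:gap}
\end{equation}

Let $n=\log(2/\delta)/(1-\epsilon_{0})$ and $\lambda=(2n/\pi)\sin\phi$, and expand $e^{n\Phi(\zeta)}=\sum_{j}P_{j}\zeta^{j}$. (This is a generating function for Meixner--Pollaczek polynomials.) The formula for $\Phi'$ gives $P_{0}=1$, $P_{1}=\lambda$ and
\[
(j+1)P_{j+1}=(\lambda+2j\cos\phi)P_{j}-(j-1)P_{j-1}\qquad(j\geq1).
\]
Let $j_{*}=\lambda/(2-2\cos\phi)$, so that $\lambda+2j\cos\phi\geq2j$ for $j\leq j_{*}$. For small $\delta$ we have $\lambda\geq1$, and induction gives
\begin{equation}
0<P_{j}\leq P_{j+1}\leq(\lambda+2)P_{j}\qquad(0\leq j\leq j_{*}).\label{eq:positive}
\end{equation}

Put $e_{j}=P_{j}r^{j}e^{-n\Phi(r)}$, so that $\sum_{j}e_{j}=1$. Cauchy's estimate gives $|P_{j}|\leq e^{n\Phi(1)}$. Moreover
\[
n\{\Phi(1)-\Phi(r)\}=\int_{r}^{1}\frac{\lambda\,dt}{(1-t)^{2}+(2-2\cos\phi)t}=j_{*}\log\frac{1}{r}-c_{1}n
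\]
for a constant $c_{1}>0$, because dropping $(1-t)^{2}$ strictly increases the integrand. Therefore
\begin{equation}
|e_{j}|\leq r^{j-j_{*}}e^{-c_{1}n}.\label{eq:tail}
\end{equation}
By (\ref{eq:tail}) there is an integer $m_{*}$ with $j_{*}+1<m_{*}\leq Cn$ and $\sum_{j\geq m_{*}}|e_{j}|\leq e^{-n}/2$. Define $w_{m}=\sum_{j\leq m}e_{j}$ for $m<m_{*}$, and $w_{m}=1$ for $m\geq m_{*}$.

For small $\delta$, (\ref{eq:tail}) shows that $|w_{m}-1|\leq1/2$ when $m\geq\lfloor j_{*}\rfloor$. For $m\leq j_{*}$, (\ref{eq:positive}) shows that $w_{m}\leq w_{m+1}\leq(\lambda+3)w_{m}$. Also $w_{0}\geq e^{-n(1-\phi/\pi)}\geq\delta^{\gamma'}$ for small $\delta$. These facts prove i) and ii). On the unit circle, $G(\zeta)$ differs from $\sum_{j}e_{j}\zeta^{j}=e^{n\{\Phi(r\zeta)-\Phi(r)\}}$ by at most $e^{-n}$. So (\ref{eq:gap}) gives $|G(e^{i\theta})|\leq2e^{-(1-\epsilon_{0})n}=\delta$ on $\Theta$, which is iii).
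\end{proof}

\subsection*{Proof of Lemma \ref{lem:schedule}}

\begin{proof}
We may assume that $\epsilon<1-\gamma$. Take the ramp from Lemma \ref{lem:ramp} with $\gamma'=\gamma+\epsilon$. Let $K$ be the least positive even integer for which $\Delta=\tau/K$ is at most $\delta^{\epsilon/8}$. Let $J=\lceil8/\epsilon\rceil$, so that $\Delta^{J}\leq\delta$. Let $T$ be either $T_{0}=2m_{*}\tau$ or $T_{1}=T_{0}+\tau/2$, and divide $[0,T]$ into $\ell=T/\Delta$ cells of length $\Delta$. Note that $T=O(\log(1/\delta))$, whereas $\Delta$ is of the order of a fixed power of $\delta$. Throughout, $\delta$ is small and
\[
\xi=e^{2s\Delta},\qquad\chi(s)=\frac{s^{3}}{8}\int_{0}^{\Delta}e^{2ts}dt=\frac{s^{2}}{16}(\xi-1).
\]
On the disc $|s|\leq1/\Delta$ we have $c\Delta|s|^{3}\leq|\chi(s)|\leq C\Delta|s|^{3}$.

\emph{Step 1: The window.} For $0\leq l<\ell$ put
\[
g_{l}=\Delta^{6}\,w_{\lfloor\min(l,\ell-1-l)/K\rfloor},
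\]
and put $g_{l}=0$ for all other integers $l$. Set $w_{m}=0$ for $m<0$. Since $\ell\geq2m_{*}K$, we have $g_{l}=\Delta^{6}(w_{\lfloor l/K\rfloor}+w_{\lfloor(\ell-1-l)/K\rfloor}-1)$ for every integer $l$. Hence
\[
(1-\xi)\sum_{l}g_{l}\xi^{l}=\Delta^{6}\left\{ G(\xi^{K})-\xi^{\ell}G(\xi^{-K})\right\} .
\]
As $G$ has real coefficients, part iii) of Lemma \ref{lem:ramp} gives
\begin{equation}
\Big|\chi(s)\sum_{l}g_{l}\xi^{l}\Big|\leq\frac{\kappa}{8}\Delta^{6}\delta\qquad(s=i\omega,\ \omega\in[1,\sqrt{\kappa}]).\label{eq:linear}
\end{equation}
Part ii) gives two facts about cells in $\{0,\dots,\ell-1\}$:
\begin{gather}
\min(g_{l_{1}},g_{l_{2}})\leq3g_{l}\quad\text{if }l_{1}\leq l\leq l_{2},\label{eq:unimodal}\\
g_{l_{1}}\leq C\log(1/\delta)\,g_{l}\quad\text{if }|l_{1}-l|\leq J.\label{eq:neighbour}
\end{gather}
The first uses the concavity of $l\mapsto\min(l,\ell-1-l)$, and the second uses $J\leq K$.

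\emph{Step 2: A family of schedules.} Let $k_{l}=\lceil\Delta/\sqrt{2g_{l}}\rceil$ and $\bar{h}_{l}=\Delta/(2k_{l})$. Since $\Delta/\sqrt{2g_{l}}\geq\Delta^{-2}/\sqrt{3}$ is large, we have $3g_{l}/8<\bar{h}_{l}^{2}\leq g_{l}/2$. For $y$ in the box $\mathcal{Y}=\prod_{l}[g_{l}/2,3g_{l}/2]$, define $v_{l}\in[0,1)$ by $y_{l}=\bar{h}_{l}^{2}(1+3v_{l}^{2})$. Fill cell $l$ with $k_{l}$ copies of the pair of steps $\bar{h}_{l}(1+v_{l})$, $\bar{h}_{l}(1-v_{l})$.

These steps are positive, are at most $2\Delta^{3}$, and depend continuously on $y$. Each pair has duration $2\bar{h}_{l}$, and the cubes of its two steps sum to $2\bar{h}_{l}y_{l}$. The total number of steps is
\[
2\sum_{l}k_{l}\leq CT\Delta^{-3}\delta^{-\gamma'/2}\leq\delta^{-\gamma/2-\epsilon}.
\]

\emph{Step 3: One cell.} In this step and the next, $|s|\leq1/\Delta$ and all bounds are uniform over $y\in\mathcal{Y}$. Write the product of the matrices $L(h_{k}s)$ in cell $l$ as $D(\Delta s)\{I+X_{l}(s)\}$. Apply (\ref{eq:dyson}) to this cell, with times $t_{k}\in[0,\Delta]$. Each factor differs from $I$ by at most $C|h_{k}s|^{3}$, and these bounds sum to $C|s|^{3}\Delta y_{l}$. Hence
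\begin{equation}
\|X_{l}(s)\|\leq C|\chi(s)|g_{l}\leq C\Delta^{4}.\label{eq:cellnorm}
\end{equation}
The terms of $X_{l}$ of degree two or more in $V$ have norm at most $C|\chi|g_{l}\Delta^{4}$. The linear terms have $(1,2)$-entry $(s^{3}/8)\sum_{k}h_{k}^{3}e^{2t_{k}s}$. Within one pair of steps, $e^{2ts}$ varies by at most $C\Delta^{2}$. Therefore $\sum_{k}h_{k}^{3}e^{2t_{k}s}=y_{l}\int_{0}^{\Delta}e^{2ts}dt+O(\Delta^{3}g_{l})$, and so
\begin{equation}
(X_{l})_{12}(s)=\chi(s)\left\{ y_{l}+O(\Delta^{2}g_{l})\right\} .\label{eq:cellentry}
\end{equation}

\emph{Step 4: All cells.} As in (\ref{eq:dyson}),
\begin{equation}
D(-Ts)M(s)=\prod_{l}\left\{ I+D(-l\Delta s)X_{l}(s)D(l\Delta s)\right\} .\label{eq:cells}
\end{equation}
The conjugation multiplies $(X_{l})_{12}$ by $\xi^{l}$ and $(X_{l})_{21}$ by $\xi^{-l}$, and it leaves the diagonal alone. The $(1,2)$-entry of (\ref{eq:cells}) is $e^{Ts}\beta(s)$, and we expand it.

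A term of the expansion picks cells $l_{1}<\dots<l_{j}$ and one entry of each $X_{l_{i}}$. For given cells there are at most $2^{j}$ such terms. The off-diagonal entries in a term alternate in type, beginning and ending with $(1,2)$. The power of $\xi$ that multiplies the entries is therefore an alternating sum of an odd number of increasing cell indices. So it is $\xi^{l}$ for some $l$ with $l_{1}\leq l\leq l_{j}$. By (\ref{eq:unimodal}), the term involves a cell $l''$ with $g_{l''}\leq3g_{l}$. Using (\ref{eq:cellnorm}), the terms with $j\geq2$ contribute to the coefficient of $\xi^{l}$ at most
\[
\sum_{l'':\,g_{l''}\leq3g_{l}}2\|X_{l''}\|\Big\{ \prod_{k}(1+2\|X_{k}\|)-1\Big\} \leq C\ell|\chi|g_{l}\cdot\ell\Delta^{4}=CT^{2}\Delta^{2}|\chi|g_{l}.
\]
Together with (\ref{eq:cellentry}), this yields
\begin{equation}
e^{Ts}\beta(s)=\chi(s)\sum_{l=0}^{\ell-1}\{y_{l}+R_{l}(s;y)\}\xi^{l},\qquad|R_{l}(s;y)|\leq\Delta g_{l}.\label{eq:remainder}
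\end{equation}
Each $R_{l}$ is analytic on $|s|\leq1/\Delta$, as the singularity at $s=0$ is removable. It is real for real $s$, and it is jointly continuous in $(s,y)$ for $s\neq0$.

\emph{Step 5: Cancelling the remainder.} Let $l'=\min(l,\ell-1-J)$, so that $0\leq l-l'\leq J$. Substituting $s=(\log\xi)/(2\Delta)$ makes $\xi^{l-l'}R_{l}$ an analytic function of $\xi$ on $|\xi-1|\leq1/2$, where it is bounded by $2^{J}\Delta g_{l}$. Let $S_{l}(\xi)$ be its Taylor polynomial of degree $J$ at $\xi=1$. Since $J$ is fixed, Cauchy's formula shows that the coefficients of $S_{l}$ in the monomial basis are at most $C\Delta g_{l}$. They are real and continuous in $y$. For $s=i\omega$ with $\omega$ in the band we have $|\xi-1|\leq2\sqrt{\kappa}\Delta$, and so
\begin{equation}
|\xi^{l}R_{l}-\xi^{l'}S_{l}(\xi)|\leq C\Delta^{J+2}g_{l}.\label{eq:taylor}
\end{equation}

Define real numbers $r_{l}(y)$ by $\sum_{l}\xi^{l'}S_{l}(\xi)=\sum_{l=0}^{\ell-1}r_{l}(y)\xi^{l}$. Only cells within distance $J$ of $l$ contribute to $r_{l}(y)$. Hence (\ref{eq:neighbour}) gives
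\[
|r_{l}(y)|\leq C\Delta\log(1/\delta)\,g_{l}\leq g_{l}/2.
\]
Thus $y\mapsto(g_{l}-r_{l}(y))_{l}$ is a continuous map of $\mathcal{Y}$ into itself. By Brouwer's theorem it has a fixed point, and we use the corresponding schedule. There $y_{l}+r_{l}(y)=g_{l}$ for all $l$. On the band, (\ref{eq:linear}), (\ref{eq:remainder}) and (\ref{eq:taylor}) now give
\[
|\beta(i\omega)|\leq\frac{\kappa}{8}\Delta^{6}\delta+C\ell\Delta^{J+2}\leq\delta.
\]
Finally, the $(2,2)$-entry of (\ref{eq:cells}) and the bound (\ref{eq:cellnorm}) give $e^{-i\omega T}\alpha(i\omega)=1+O(T\Delta^{3})$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Let $\epsilon'=\min(\epsilon,1)/3$, and apply Lemma \ref{lem:schedule} with $\epsilon'$ and $\delta=d^{-1/2-\epsilon'}$. Follow each of the two schedules by its reverse. This gives two palindromic schedules with at most $2d^{\gamma/4+2\epsilon'}$ steps each. Their real matrices $A^{(0)}(\omega)$ and $A^{(1)}(\omega)$ have the form $FA^{-1}FA$. Uniformly over the band, $A^{(j)}$ has determinant one and singular values $1+O(\delta)$, and it is within $o(1)$ of the rotation through angle $2\omega T_{j}$. Its first row $(a_{j},b_{j})$ therefore satisfies
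\[
a_{j}^{2}+b_{j}^{2}=1+O(\delta),\qquad a_{j}=\cos(2\omega T_{j})+o(1).
\]
The two angles differ by $\omega\tau\in[\pi/W,\pi-\pi/W]$. Hence
\[
|a_{0}a_{1}|\leq\frac{1+\cos(\pi/W)}{2}+o(1)\leq\lambda
\]
for a constant $\lambda<1$. Call one iteration with each schedule a \emph{round}, and write $u=\Lambda^{1/2}(x-x_{*})$.

\emph{Part ii).} If all proposals are accepted, a round multiplies each mode of $u$ by $a_{0}a_{1}$ and adds independent Gaussian noise of variance $a_{1}^{2}b_{0}^{2}+b_{1}^{2}=1-a_{0}^{2}a_{1}^{2}+O(\delta)$. After $k$ rounds from a point $u$, the modes are therefore independent normals. Their means $m_{i}$ satisfy $\sum_{i}m_{i}^{2}\leq\lambda^{2k}\|u\|^{2}$, and their variances are $v_{i}=1+O(\delta+\lambda^{2k})$. This law $\nu$ has
\begin{equation}
\left\Vert \frac{d\nu}{d\mu}\right\Vert _{L^{2}(\mu)}^{2}=\prod_{i=1}^{d}\frac{\exp\{m_{i}^{2}/(2-v_{i})\}}{\sqrt{1-(1-v_{i})^{2}}}=1+o(1)\label{eq:chisq}
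\end{equation}
once $k\geq C\log(d+\|u\|)$, because $d\delta^{2}\to0$. The factor $\log d$ is absorbed by $d^{\epsilon'}$, which proves ii).

\emph{Part i).} Take $k=\lceil C\log d\rceil$ so that (\ref{eq:chisq}) holds whenever $\|u\|\leq d$. Let $P$ be the kernel of $k$ rounds of Algorithm \ref{alg:hmc}. It preserves $\mu$.

At stationarity, the energy error of one proposal has the law of $\frac{1}{2}\sum_{i=1}^{2d}\theta_{i}Z_{i}^{2}$. Here the $Z_{i}$ are independent standard normals, and the $\theta_{i}$ are the eigenvalues of the matrices $A^{(j)\top}A^{(j)}-I$ over all modes. Each $\theta_{i}$ is $O(\delta)$. Since $\det A^{(j)}=1$, the two eigenvalues of a mode sum to $O(\delta^{2})$. Thus both $\E\err$ and $\sum_{i}\theta_{i}^{2}$ are $O(d^{-2\epsilon'})$. Bernstein's inequality for sub-exponential variables gives
\[
\Prob(|\err|>d^{-\epsilon'/2})\leq2\exp(-cd^{\epsilon'}).
\]

Let $\mathcal{G}$ be the set of points with $\|u\|\leq d$ from which, with probability at least $9/10$, all $2k$ proposals in $P$ have $|\err|\leq d^{-\epsilon'/2}$. A union bound and Markov's inequality give $\mu(\mathcal{G}^{c})\leq\exp(-cd^{\epsilon'})$ for large $d$. From $x\in\mathcal{G}$, the probability of any rejection is at most $1/10+2kd^{-\epsilon'/2}$. Coupling with the chain that always accepts, and using (\ref{eq:chisq}), we get $\TV(P(x,\cdot),\mu)\leq1/4$ for $x\in\mathcal{G}$.

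Now let $\|d\nu/d\mu\|_{L^{2}(\mu)}\leq B$. Since $\nu P-\mu=\int\{P(x,\cdot)-\mu\}(\nu-\mu)(dx)$, the Cauchy--Schwarz inequality gives
\[
\TV(\nu P,\mu)\leq\tfrac{1}{2}\TV(\nu,\mu)+\nu(\mathcal{G}^{c})+\mu(\mathcal{G}^{c})\leq\tfrac{1}{2}\TV(\nu,\mu)+2B\mu(\mathcal{G}^{c})^{1/2}.
\]
A kernel that preserves $\mu$ does not increase the $L^{2}(\mu)$ norm of the density. We can therefore iterate to obtain $\TV(\nu P^{m},\mu)\leq2^{-m}+4B\exp(-cd^{\epsilon'})$. For large $d$, this is at most $\eta$ when $m=\lceil\log_{2}(2/\eta)\rceil$ and $\log(B/\eta)\leq d^{\epsilon'/2}$. The number of steps is at most $4kmd^{\gamma/4+2\epsilon'}\leq d^{\gamma/4+\epsilon}\log(1/\eta)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:rho}}

\begin{proof}
By (\ref{eq:M}), $\rho(s)$ is obtained from $0$ by applying in turn the M\"obius maps
\[
r\mapsto r'=\frac{a(-q)r+b(q)}{a(q)-b(q)r},\qquad q=h_{1}s,\dots,h_{N}s,
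\]
and $\alpha(s)$ is the product of the denominators. In the variable $Y=(1+r)/(1-r)$, this map is
\[
Y\mapsto\frac{q}{2}+\cfrac{1}{q+\cfrac{1}{q/2+Y}}.
\]
When $\realp q\geq0$, it preserves the half-plane $\realp Y>0$. So $r\mapsto r'$ preserves the open unit disc. Its determinant is one, so its denominator cannot vanish there. This proves i). Taking $r=0$ also shows that $|b(q)|<|a(q)|$.

Write $a=a(q)$ and $b=b(q)$. The determinant identity gives
\begin{equation}
r'=\frac{b}{a}+\frac{r}{a(a-br)}=\frac{r}{a^{2}}+\frac{b}{a}\left\{ 1+r\left(r'-\frac{b}{a}\right)\right\} .\label{eq:riccati}
\end{equation}
For $\sigma>0$ define
\[
S(\sigma)=\sum_{k=1}^{N}\frac{b(h_{k}\sigma)}{a(h_{k}\sigma)}\prod_{l>k}a(h_{l}\sigma)^{-2}.
\]
If $q>0$ and $0\leq r<1$, the first form in (\ref{eq:riccati}) gives $r'\geq b/a+r/a^{2}$. Hence $\rho(\sigma)\geq S(\sigma)>0$. If $\realp q\geq0$ and $|r|<1$, the second form gives $|r'|\leq|r|/|a|^{2}+3|b/a|$. Moreover $a(2v)=(1+v)(1+v+v^{2})$, and for real $x$ and $y$ this expands to
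\[
|a(2x+2iy)|^{2}=a(2x)^{2}+(2x+8x^{2}+8x^{3}+3x^{4})y^{2}+(4x+3x^{2})y^{4}+y^{6}.
\]
So $|a(hs)|\geq a(h\realp s)\geq a(h\sigma)$ when $0<\sigma\leq\realp s$. Since $|b(hs)|=(|s|/\sigma)^{3}b(h\sigma)$, we conclude that $|\rho(s)|\leq3(|s|/\sigma)^{3}S(\sigma)$. This proves ii).

For $q>0$ we have $1+q\leq a(q)\leq e^{q}$, so $1-a^{-2}\leq\min(1,2q)$. The ratio $b/a$ is increasing in $q$, and it is at least $q^{3}/16$ for $q\leq1/2$. Thus $b/a\geq(1-a^{-2})^{3}/128$ for all $q>0$. Put
\[
\theta_{k}=\{1-a(h_{k}\sigma)^{-2}\}\prod_{l>k}a(h_{l}\sigma)^{-2}.
\]
By H\"older's inequality, $S(\sigma)\geq\sum_{k}\theta_{k}^{3}/128\geq(\sum_{k}\theta_{k})^{3}/(128N^{2})$. The sum telescopes, and for $\sigma\geq1$,
\[
\sum_{k}\theta_{k}=1-\prod_{k}a(h_{k}\sigma)^{-2}\geq1-\frac{1}{1+\sigma T}\geq\frac{\min(1,T)}{2}.
\]
This proves iii).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:length}}

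We use the extended maximum principle in the following form (see section 3.6 of \citep{ransford}). If a subharmonic function on a half-strip is bounded above, and its upper limit is at most zero at all but finitely many finite boundary points, then it is at most zero throughout.

\begin{proof}
Write $s=\sigma+i\omega$. On the half-plane $\sigma>0$, let $\psi$ be the Poisson integral of the indicator of $\{\omega\in[1,\sqrt{\kappa}]+W\mathbb{Z}\}$. This set has density $\gamma$, and it meets $[-W,W]$ exactly in $\pm[1,\sqrt{\kappa}]$. Let $\sigma_{0}=(W/2\pi)\log n$, which is at least one for large $n$. For $k\neq0$, the $k$-th Fourier coefficient of the indicator has modulus at most $1/(\pi|k|)$, and in $\psi$ it is damped by $e^{-2\pi|k|\sigma/W}$. Hence
\begin{equation}
\psi(\sigma\pm iW)=\psi(\sigma)\quad(\sigma>0),\qquad|\psi(\sigma)-\gamma|\leq2/n\quad(\sigma\geq\sigma_{0}).\label{eq:psi}
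\end{equation}
Let $\psi_{E}$ be the Poisson integral of the indicator of $E\cup(-E)$. Since $E\subset[1,\infty)$, for real $\sigma>0$ we have
\[
\psi_{E}(\sigma)=\frac{2}{\pi}\int_{E}\frac{\sigma\,d\omega}{\sigma^{2}+\omega^{2}}\leq\frac{C_{0}}{\pi n}.
\]

Consider the function
\[
v=\log|\rho|+n\psi-n\psi_{E}
\]
on the half-strip $\{\sigma>0,\ |\omega|<W\}$. By part i) of Lemma \ref{lem:rho}, it is subharmonic and at most $n$. Since $|\rho(-i\omega)|=|\rho(i\omega)|$, the hypothesis shows that its upper limit is at most zero at all but finitely many points of the base $\sigma=0$. Let
\[
m=\max\Big\{0,\sup_{0<\sigma\leq\sigma_{0}}v(\sigma)\Big\}\leq n.
\]
For a point $s=\sigma\pm iW$ on either side of the half-strip, put $\sigma'=\min(\sigma,\sigma_{0})$. Part ii) of Lemma \ref{lem:rho} and (\ref{eq:psi}) give
\begin{equation}
v(s)\leq\log3+3\log\frac{|s|}{\sigma'}+\log\rho(\sigma')+n\psi(\sigma')+4\leq m+C+3\log\frac{|s|}{\sigma'}.\label{eq:side}
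\end{equation}

To absorb the last term, use the harmonic function
\[
U(s)=3\log\frac{|s+W|^{3}}{|s^{2}+W^{2}|}.
\]
In the right half-plane, $|s\pm iW|\leq\sqrt{2}\,|s+W|$. Hence $U\geq3\log(W/2)\geq0$. On the sides, one of $|s\pm iW|$ equals $\sigma$, and so
\[
e^{U(s)/3}\geq\frac{|s+W|^{2}}{\sqrt{2}\,\sigma}\geq\frac{|s|(\sigma+W)}{\sqrt{2}\,\sigma}\geq\frac{|s|}{\sqrt{2}\,\sigma'}.
\]
By (\ref{eq:side}), we can apply the extended maximum principle to the difference of the two sides of
\[
v(s)\leq C+U(s)+m\left\{ 1-e^{-\pi\sigma/(2W)}\cos\frac{\pi\omega}{2W}\right\} .
\]
So this inequality holds throughout the half-strip.

For real $s=\sigma\in(0,\sigma_{0}]$, we have $U(\sigma)\leq3\log(2\sigma_{0}+2W)$ and $e^{-\pi\sigma/(2W)}\geq n^{-1/4}$. Therefore $m\leq C\log\log n+m(1-n^{-1/4})$, which gives $m\leq Cn^{1/3}$. It follows that
\[
\log\rho(\sigma_{0})=v(\sigma_{0})-n\psi(\sigma_{0})+n\psi_{E}(\sigma_{0})\leq-\gamma n+Cn^{1/3}.
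\]
Comparing this with part iii) of Lemma \ref{lem:rho} completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Call a schedule \emph{viable} if an iteration with that schedule, started from $\mu$, accepts with probability at least $1/d$.

\emph{Step 1: The cost of a viable schedule.} We have $\min(1,e^{-\err})\leq e^{-\err/2}$, and the two orders of a schedule give matrices with the same singular values. A Gaussian integral therefore bounds the acceptance probability by
\[
\prod_{j=1}^{d}\det\left\{ \frac{I+A(\omega_{j})^{\top}A(\omega_{j})}{2}\right\} ^{-1/2}=\prod_{j=1}^{d}\frac{1}{|\alpha(i\omega_{j})|}=\prod_{j=1}^{d}\left\{ 1-|\rho(i\omega_{j})|^{2}\right\} ^{1/2}.
\]
So a viable schedule has $\sum_{j}|\rho(i\omega_{j})|^{2}\leq2\log d$.

Define $n$ by $e^{-n}=d^{-1/2}\log d$, and let $E$ be the part of the band where $|\rho(i\omega)|>e^{-n}$. Then $E$ contains at most $2d/\log d$ of the $\omega_{j}$. It is the set where $|\beta(i\omega)|^{2}-e^{-2n}|\alpha(i\omega)|^{2}$ is positive. This is a polynomial in $\omega$ of degree at most $6N$, so $E$ is a union of at most $6N+1$ intervals. An interval in the band that contains $k$ of the $\omega_{j}$ is no longer than $k+1$ grid spacings. If $N\leq d^{1/4}$, the length of $E$ is thus at most
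\[
\frac{\sqrt{\kappa}-1}{d-1}\left(\frac{2d}{\log d}+6N+1\right)\leq\frac{C_{0}}{n},
\]
with $C_{0}$ depending only on $\kappa$. By Lemma \ref{lem:length}, there is a constant $C_{1}>0$ such that every viable schedule with $N\leq d^{1/4}$ satisfies
\begin{equation}
N\geq N_{*}\min(1,T)^{3/2},\qquad N_{*}=d^{\gamma/4}\exp\{-C_{1}(\log d)^{1/3}\}.\label{eq:viable}
\end{equation}

\emph{Step 2: The chain barely moves.} Suppose that the plan uses at most $c_{0}N_{*}$ steps, where $c_{0}\in(0,1)$ will be chosen below. By A2 we may condition on the plan. Start the chain from $\mu$ for now, so that every state has law $\mu$. The probability that some non-viable schedule is accepted is at most $N_{*}/d=o(1)$. By (\ref{eq:viable}), each viable schedule in the plan has $T<1$ and $T^{2}\leq N/N_{*}$. Hence
\begin{equation}
\sum_{\text{viable }k}T_{k}^{2}\leq c_{0},\label{eq:budget}
\end{equation}
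where $T_{k}$ is the duration in iteration $k$.

Consider a viable iteration $k$, and let $\Delta_{k}$ be the change in the coordinate $x_{1}$, whose frequency is $\omega_{1}=1$. For either order of the steps,
\[
A(1)=I+T_{k}\begin{pmatrix}0 & 1\\ -1 & 0\end{pmatrix}+O(T_{k}^{2}).
\]
The proposed change in $x_{1}$ is thus $T_{k}p_{1}+O(T_{k}^{2})(|x_{1}|+|p_{1}|)$, and so $\E\Delta_{k}^{2}\leq CT_{k}^{2}$. The first mode contributes a term $\err_{1}$ to the energy error, with $|\err_{1}|\leq CT_{k}^{2}(x_{1}^{2}+p_{1}^{2})$. Given the past $\mathcal{F}_{k-1}$, the remainder $\err-\err_{1}$ is independent of $p_{1}$, which has mean zero. Since $t\mapsto\min(1,e^{-t})$ is $1$-Lipschitz,
\[
\left|\E\left[p_{1}\min(1,e^{-\err})\mid\mathcal{F}_{k-1}\right]\right|\leq\E\left[|p_{1}\err_{1}|\mid\mathcal{F}_{k-1}\right]\leq CT_{k}^{2}(1+x_{1}^{2}).
\]
It follows that $\E\left|\E[\Delta_{k}\mid\mathcal{F}_{k-1}]\right|\leq CT_{k}^{2}$. Split each $\Delta_{k}$ into its conditional mean and a martingale difference. Then (\ref{eq:budget}) gives
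\[
\E\Big|\sum_{\text{viable }k}\Delta_{k}\Big|\leq Cc_{0}+C\sqrt{c_{0}}.
\]

The initial value of $x_{1}$ lies in $(0,c_{0}^{1/4})$ with probability at most $c_{0}^{1/4}$. By Markov's inequality, the probability that $x_{1}$ starts positive and ends nonpositive is therefore at most $Cc_{0}^{1/4}+o(1)$. Choose $c_{0}$ so that this is at most $1/20$ for large $d$.

Now condition on $x_{1}>0$ at the start, an event of probability $1/2$. The final state has $x_{1}>0$ with probability at least $9/10$. This holds for each realization of the plan, and hence on average. Since $\mu(x_{1}>0)=1/2$, the total variation distance is at least $2/5$. Enlarging $C_{1}$ absorbs the factor $c_{0}$.
\end{proof}

\end{document}
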